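\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\mainmatter
\title{Which Uncertainty Vectors Permit Efficient Learning from $k$-ary Preferences?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Uncertainty Vectors Permit Efficient Learning?}
\institute{}
\maketitle

\begin{abstract}
A crowd worker who compares $k$ objects can be described by an uncertainty vector $\eta$: she reports the object she perceives as $t$-th best with probability $\eta_t$. We ask for which $\eta$ her reports allow learning in polynomial time, when $k$ is fixed, scores are linear in the features, the feature distribution is arbitrary, and the time may depend only polylogarithmically on the size of the weights. We give one algorithm that learns the choice probabilities for every monotone $\eta$, without knowing $\eta$. In the other direction, assume that Learning with Errors is hard. Under Thurstone noise, a vector with distinct entries is then tractable if and only if it is monotone. Under Plackett-Luce noise, the two monotone orderings are the only strict orderings of the entries that guarantee tractability, and all but a fraction at most $2^{k-1}/k!$ of the vectors are intractable. Scoring by a single ReLU neuron is intractable even with a perfect worker. Each of these lower bounds also holds unconditionally for statistical query algorithms, at constant accuracy.
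\end{abstract}

\section{Introduction}
Preferences collected from crowds are noisy, and aggregation models commonly give each worker a quality parameter \cite{chen2013,han2018robust,jin2020,shejole2026}. For $k$-ary preferences, Han's DATELINE \cite{han2018} describes a worker by an \emph{uncertainty vector}, whose $t$-th entry is the probability that she names the $t$-th best object as the winner. It also computes the Plackett-Luce scores from object features. Kleinberg, Mullainathan and Ugander \cite{kleinberg2017} studied such mixtures of positions without features. They showed that, under non-degeneracy conditions, $O(n\log n)$ active queries suffice for $n$ objects, as in ordinary sorting.

Once features are present, two questions arise. The first is whether the model can be fitted efficiently. The minimax analysis of \cite{han2018} takes the uncertainty vector as known and works directly with the score vector. It also infers log-concavity of a mixture from that of its components, which is invalid in general. The second question is which workers are difficult. The lower bounds of \cite{han2018} measure a worker by her largest entry, so that experts are useful and hesitant amateurs are much less so.

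We show that computational difficulty depends on the \emph{order} of the entries. Our results are distribution-free, with $k$ fixed and time polynomial in the dimension, the inverse accuracy and the logarithm of the weight norm.
\begin{itemize}
\item With linear scores, the choice probabilities of every monotone worker can be learned in polynomial time, without knowing her vector (Theorem~\ref{thm:upper}).
\item With linear scores, a vector is hard whenever it \emph{overshoots} in the sense of Section~\ref{sec:over} (Theorem~\ref{thm:lower}). For vectors with distinct entries, this yields a complete dichotomy under Thurstone noise, and a dichotomy between orderings of the entries under Plackett-Luce noise (Theorem~\ref{thm:dich}).
\item With one ReLU neuron as the scoring network, even a perfect worker comparing pairs is hard (Theorem~\ref{thm:relu}).
\end{itemize}
Hardness holds for all polynomial-time algorithms under the Learning with Errors (LWE) assumption, and unconditionally for statistical query (SQ) algorithms. For example, under Plackett-Luce noise the near-spammer $(0.28,0.26,0.24,0.22)$ is tractable, while the near-expert $(0.90,0.04,0.05,0.01)$ is hard.

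The closest earlier results concern label noise. For $k=2$ and large score gaps, our problem is that of learning a halfspace under random classification noise. It was solved by Blum, Frieze, Kannan and Vempala \cite{blum1998}, whose outlier removal idea we use (see also \cite{dunagan2004}). Learners for generalized linear models \cite{kalai2004,kakade2011} pay polynomially for the norm or the Lipschitz constant. We take boosting by level sets from \cite{kalai2004,mansour2002}. Fotakis et al.\ \cite{fotakis2022} learn noisy linear rankings under Gaussian features.

On the negative side, Diakonikolas and Kane \cite{dk2022} proved SQ lower bounds for Massart noise. Diakonikolas, Ma, Ren and Tzamos \cite{dmrt2025} did so for multiclass confusion matrices in which one row is a mixture of others. From them we take the idea of hiding informative examples in thin slabs among uninformative ones. The random rescaling in our LWE reduction is inspired by \cite{dkmr2022}; see also \cite{tiegel2023}. Here the noise can be chosen neither per example nor per class. It is fixed by $\eta$, and the problem is to tell the easy vectors from the hard ones.

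Section~\ref{sec:setting} defines the setting, and Section~\ref{sec:over} introduces overshooting. Section~\ref{sec:alg} describes the algorithm. The theorems are in Section~\ref{sec:theory}, open cases in Section~\ref{sec:concl}, and proofs in the appendix.

\begin{table}[t]
\centering
\begin{tabular}{cl}
\hline
Notation & Explanation\\ \hline
$k$, $d$ & number of objects in a task, feature dimension\\
$X=(x_1,\dots,x_k)$ & features of a task, $\|x_i\|\le1$\\
$\theta$, $B$ & shared parameter, bound on its norm ($B\ge2$)\\
$s=s(X)$ & vector of scores\\
$\eta$ & uncertainty vector, a probability vector in $\R^k$\\
$Y$, $e_Y$ & reported winner, its indicator vector\\
$g(s)$ & choice probabilities, $\E[e_Y\mid X]$\\
$\|\cdot\|$, $\Var(g)$ & Euclidean norm, $\E\|g-\E g\|^2$\\ \hline
\end{tabular}
\vskip 0.1in
\caption{Notation.}\label{tab}
\end{table}

\section{New setting: Distribution-free learning from uncertain workers}\label{sec:setting}
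Table~\ref{tab} lists the notation. A task $X$ is drawn from an arbitrary unknown distribution. Except in Section~\ref{sec:deep}, its scores are $s_i=\ip{\theta}{x_i}$, as when the last layer of a network is trained on fixed features.

The worker sorts the numbers $s_i+G_i$ in decreasing order. The $G_i$ are independent, and are either standard Gumbel (\emph{Plackett-Luce noise}) or standard Gaussian (\emph{Thurstone noise}). She then reports the object in place $t$ with probability $\eta_t$. This follows the verbal definition of the uncertainty vector in \cite{han2018}, at the first stage. We do not use the likelihood formula of that paper.

The learner sees independent copies of $(X,Y)$. We consider two losses.
\begin{itemize}
\item The \emph{choice loss} of a predictor $h$ is $\E\|h(X)-g(s(X))\|^2$.
\item The \emph{ranking loss} of a rule that orders the objects of each task is the probability that it misorders some pair with $|s_i-s_j|\ge1$.
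\end{itemize}

\begin{definition}
The problem is \emph{tractable} for a loss if, in time polynomial in $d$, $\log B$ and $1/\eps$, some algorithm returns with probability at least $2/3$ a hypothesis of loss at most $\eps$. The hypothesis may have any form that can be evaluated in such time.
\end{definition}
Dependence on $\log B$ corresponds to the usual dependence on bit length in learning halfspaces. Features are read to polynomially many bits. For choice loss, polynomially many samples suffice for every $\eta$, by least squares over a net of parameters, so the question is computational. Implicit constants may depend on $k$ and, in the lower bounds, on $\eta$.

\section{Overshooting uncertainty vectors}\label{sec:over}
\subsection{A one-object perspective}
Fix places $t<v$. Give $t-1$ objects score $+\infty$, give $k-v$ objects score $-\infty$, and give $v-t$ objects score $0$. If the remaining object has score $a$, it is reported with probability
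\begin{equation}
\phi_{t,v}(a)=\E\,\eta_{t+N_a},\qquad N_a=\#\{1\le j\le v-t: G_j>a+G_0\}.
\end{equation}
This tends to $\eta_t$ as $a\to+\infty$ and to $\eta_v$ as $a\to-\infty$.

\begin{definition}\label{def:over}
The vector $\eta$ \emph{overshoots} if, for some $t<v$, either
\begin{itemize}
\item $(\phi_{t,v}(a)-\eta_t)(\eta_t-\eta_v)>0$ for all large $a$, or
\item $(\phi_{t,v}(-a)-\eta_v)(\eta_v-\eta_t)>0$ for all large $a$.
\end{itemize}
\end{definition}
An object of extreme score is then reported just as often as a suitable mixture of two objects of moderate score. This allows informative tasks to be hidden.

\subsection{Which vectors overshoot}
The following criteria are proved in Appendix~A3.
\begin{proposition}\label{prop:over}
The vector $\eta$ overshoots in each of these cases.
\begin{enumerate}
\item[(a)] The noise is Plackett-Luce, and some entry lies strictly between the values of two later entries.
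\item[(b)] The noise is Plackett-Luce, and $(\eta_t-\eta_v)\sum_{j=t}^{v-1}\frac{\eta_j-\eta_v}{v-j}<0$ for some $t<v$.
\item[(c)] The noise is Thurstone, and for some $t$ we have $\eta_t\ne\eta_{t+2}$, with $\eta_{t+1}$ strictly above both or strictly below both.
\end{enumerate}
\end{proposition}

\section{Learning without the uncertainty vector}\label{sec:alg}
\subsection{Rescaled features}
Let $0<\eps<1/2$ and $D=kd$, and let $Z=(x_1,\dots,x_k)/\sqrt k\in\R^D$. Put
\begin{equation}\label{eq:par}
\rho=\frac1{\sqrt{2k}\,B},\quad J=\Big\lceil4D\log\frac1\rho\Big\rceil,\quad
\gamma=\frac{\eps}{12DJ},\quad
\tau=\frac1{k\sqrt D}\Big(\frac{\gamma\eps}{17L^2}\Big)^k,
\end{equation}
where $L=L(k)$ is the constant of Lemma~\ref{lem:convex}. For any distribution of tasks, Lemma~\ref{lem:round} finds a region $E$ of probability at least $1-\eps$ and a matrix $A$ such that $AZ$ is bounded and well spread on $E$. The main step of the analysis is Lemma~\ref{lem:key}. For a monotone worker, either a coordinate of $AZ$ correlates with her report on $E$, or her choice probabilities are nearly constant there.

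\subsection{Refining the predictor}
Let $\kappa=c\,\eps\tau^2$ for a sufficiently small $c=c(k)>0$. The predictor $h$ takes values in the grid $\kappa\Z^k\cap[0,1]^k$, which has $n_0\le(1+1/\kappa)^k$ points. Its level sets are called cells. Start with $h=0$ and repeat the following round.
\begin{enumerate}
\item Estimate the mass of each cell within $\kappa/n_0$. Call a cell \emph{heavy} if its estimate is at least $2\kappa/n_0$. Set the new predictor to zero on the other cells.
\item For each heavy cell $C$, apply Lemma~\ref{lem:round} to the law of $Z$ given $C$. Let primes denote conditioning on $C\cap E$. Estimate each $\Cov'((AZ)_l,1\{Y=i\})$ within $\tau/4$. Call $C$ \emph{active} if some estimate exceeds $3\tau/4$ in absolute value.
\item On an inactive heavy cell, predict $\E[e_Y\mid C]$. On an active cell, predict
\begin{equation}\label{eq:update}
\E[e_Y\mid C]\pm\tfrac{\tau}{4}\,1_E\big((AZ)_l-\E'(AZ)_l\big)\,e_i,
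\end{equation}
using the indices and sign of such an estimate. Estimate the expectations within $\kappa$, clip to $[0,1]^k$, and round to the grid.
\item If the estimated total mass of the active cells is below $2\eps$, return the new predictor.
\end{enumerate}

\section{Theoretical guarantees}\label{sec:theory}
\subsection{Prerequisites}
An SQ algorithm \cite{kearns1998} accesses the data only by asking for expectations of functions of $(X,Y)$ with values in $[-1,1]$. Each answer may be wrong by at most the \emph{tolerance}.

\paragraph{LWE assumption.}
For every $c>0$ there are a polynomially bounded modulus $q=q(n)\ge n^c$ and distributions of a secret $\mathbf c\in\Z^n$ and an error $e\in\Z$, with $|\mathbf c_l|,|e|\le n$, such that the following holds. No polynomial-size circuit distinguishes, with constant advantage, independent samples $(z,\ip{\mathbf c}{z}+e\bmod q)$ from uniform samples in $\Z_q^{n+1}$. Here $z$ is uniform in $\Z_q^n$, and the secret is common to all samples.

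This follows from the standard decision version of LWE with polynomial modulus and Gaussian errors of width $O(\sqrt n)$ \cite{regev2009}, since the secret may be drawn from the error distribution \cite{acps2009}.

\begin{definition}\label{def:hard}
The problem is \emph{hard} if both statements below hold for each of the two losses, even when $\eta$ and the noise law are known.
\begin{enumerate}
\item[(i)] Under the LWE assumption, it is not tractable.
\item[(ii)] There are constants $\eps_0,c>0$ such that, for all large $d$ and some $B$ with $\log B=O(\log^2d)$, no SQ algorithm attains loss $\eps_0$ with probability $2/3$ using $Q=d^{\,c\log d/\log\log d}$ queries of tolerance $1/Q$.
\end{enumerate}
\end{definition}

\subsection{Upper bound for monotone workers}
Appendix~A1 proves the following guarantee.
\begin{theorem}\label{thm:upper}
\textbf{(Monotone vectors are tractable)} Let the scores be linear, and let $\eta$ be non-increasing or non-decreasing. Under either noise law, the SQ algorithm of Section~\ref{sec:alg} attains choice loss at most $9\eps$. It is given neither $\eta$ nor the noise law. Its time, number of queries and inverse tolerance are at most $(2d\log B/\eps)^{O(k^2)}$.

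If consecutive entries of $\eta$ also differ by at least $\Delta>0$, and the direction of monotonicity is known, then sorting by the predictor has ranking loss $O(\eps/\Delta^2)$.
\end{theorem}
Answering each query by an average over fresh samples gives an ordinary polynomial-time learner.

\subsection{Lower bounds and the dichotomy}
The next two theorems are proved in Appendices~A2 and~A3.
\begin{theorem}\label{thm:lower}
\textbf{(Overshooting vectors are hard)} With linear scores and either noise law, every overshooting $\eta$ is hard.
\end{theorem}

\begin{theorem}\label{thm:dich}
\textbf{(Dichotomy)} Let $k\ge3$, let the scores be linear, and consider vectors $\eta$ with distinct entries. The monotone ones are tractable for both losses.
\begin{enumerate}
\item[(1)] Under Thurstone noise, every non-monotone vector is hard.
\item[(2)] Under Plackett-Luce noise, every non-monotone ordering of the entries contains a nonempty open set of hard vectors. For at least $k!-2^{k-1}$ of the $k!$ orderings, every vector is hard. Thus hard vectors occupy at least a fraction $1-2^{k-1}/k!$ of the simplex.
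\end{enumerate}
\end{theorem}

\begin{remark}
Worker identities have computational value. Suppose a fraction $\alpha$ of reports come from malicious workers who name the object they perceive as worst, and the rest from workers who name the best. Every worker is tractable given polynomially many of her own reports. The anonymous pool has $\eta=(1-\alpha,0,\dots,0,\alpha)$. By Proposition~\ref{prop:over}(b), it is hard under Plackett-Luce noise when
\[
\Big(1+(k-1)\sum_{j=1}^{k-1}\frac1j\Big)^{-1}<\alpha<\frac12 .
\]
For $k=10$, a malicious share of $4\%$ is enough.
\end{remark}

\subsection{Lower bound for deep scores}\label{sec:deep}
The proof in Appendix~A2 also covers the smallest nonlinear network.
\begin{theorem}\label{thm:relu}
\textbf{(One neuron is hard)} Let $k=2$, $\eta=(1,0)$ and $s_i=\max\{0,\ip{\theta}{x_i}\}$. Under either noise law, the problem is hard.
\end{theorem}

\section{Conclusions}\label{sec:concl}
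For fixed $k$ and linear scores, monotone uncertainty can be overcome in polynomial time under any feature distribution. Under LWE and Thurstone noise, no other vector with distinct entries has this property. The lower bounds use worst-case features, including identical objects in Theorem~\ref{thm:lower}. They do not exclude time polynomial in $B$.

Two cases remain unclassified. Under Plackett-Luce noise, some non-monotone vectors with distinct entries, such as $(0.90,0.04,0.06)$, do not overshoot. Under either noise law, the same is true of some vectors with repeated entries, such as $(0,1,0,0)$. Our theorems say nothing about these. It is also open whether the time in Theorem~\ref{thm:upper} can be made polynomial in $k$.

\appendix
\subsection*{A0: Required Lemmas}

\begin{lemma}\label{lem:round}
\textbf{(Outlier removal)} Let $Z$ be a random vector in the unit ball of $\R^D$, and use the parameters \eqref{eq:par}. An SQ algorithm with resources polynomial in $D$, $J$ and $1/\eps$ finds an invertible matrix $A$ and a region $E$ such that $\Pr(E)\ge1-\eps$, $\|AZ\|\le1$ on $E$, and
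\begin{equation}\label{eq:round}
\E[\ip aZ^2\,1_E]+\rho^2\|a\|^2\ge\gamma\|A^{-\top}a\|^2\qquad\text{for all }a\in\R^D.
\end{equation}
\end{lemma}
\begin{proof}
Start with $A=I$ and $E$ the unit ball. We maintain that the ellipsoid $\{z:\|Az\|\le1\}$ contains $E$ and the ball of radius $\rho$. Estimate
\[
\Sigma=\E[AZZ^\top A^\top1_E]+\rho^2AA^\top
\]
within $\gamma/2$ in operator norm. If the estimate is at least $\frac32\gamma I$, stop. Then $\Sigma\succeq\gamma I$, which is \eqref{eq:round}.

Otherwise find a rational unit vector $v$ with $v^\top\Sigma v\le3\gamma$, and intersect $E$ with the slab $\{\ip v{Az}^2\le1/(4D)\}$. By Markov's inequality this removes mass at most $12D\gamma=\eps/J$. The slab contains the ball of radius $\rho$, since $\rho^2\|A^\top v\|^2\le3\gamma\le1/(4D)$. Replace $A$ by $(I+vv^\top)A/(1+\frac3{8D})$. The invariant persists because $\|(I+vv^\top)y\|^2=\|y\|^2+3\ip vy^2$.

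Each update multiplies $|\det A|$ by at least $2e^{-3/8}>4/3$, while the invariant gives $|\det A|\le\rho^{-D}$. So there are at most $J$ updates. \qed
\end{proof}

Let $\cP$ be an ordered partition of the objects. Allot the first places to its first block, the next places to its second block, and so on. Within each block, fill the places in decreasing order of $s$. Let $v_\cP(s)$ be the vector that gives each object the entry of $\eta$ at its place. Define
\[
H_\cP(s)=\ip s{v_\cP(s)},\qquad g_\cP(s)=\E\,v_\cP(s+G).
\]
The one-block partition gives $g_\cP=g$. A partition into singletons makes $g_\cP$ constant.

\begin{lemma}\label{lem:convex}
There is $L=L(k)\ge1$ such that, for every non-increasing $\eta$, every $\cP$, and either noise law or its reflection,
\begin{align}
\|g_\cP(s)-g_\cP(s')\|^2&\le L\ip{s-s'}{g_\cP(s)-g_\cP(s')},\label{eq:coco}\\
\ip s{g_\cP(s)}&\ge H_\cP(s)-L.\label{eq:support}
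\end{align}
\end{lemma}
\begin{proof}
By the rearrangement inequality, $H_\cP(s)$ is the maximum of $\ip sv$ over all assignments $v$ within blocks. Hence $s\mapsto\E H_\cP(s+G)$ is convex with gradient $g_\cP$. The noise density is unimodal and at most $1$, so the laws of $s+G$ and $s'+G$ are within $\|s-s'\|_1$ in total variation. Thus $g_\cP$ is Lipschitz with a constant depending only on $k$. Inequality \eqref{eq:coco} is the standard cocoercivity of an $L$-Lipschitz gradient of a convex function.

Since $v_\cP$ is a probability vector, $\ip s{v_\cP(s+G)}\ge H_\cP(s)-2\max_i|G_i|$. Taking expectations gives \eqref{eq:support}. \qed
\end{proof}

\begin{lemma}\label{lem:key}
\textbf{(No correlation implies small variance)} Let $\eta$ be monotone, let $A,E$ be as in Lemma~\ref{lem:round}, and let primes denote conditioning on $E$. If $|\Cov'((AZ)_l,g_i)|\le\tau$ for all $l,i$, then $\Var'(g)\le3\eps$.
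\end{lemma}
\begin{proof}
Reversing $\eta$ while negating $\theta$ and the noise leaves the reports unchanged. So assume that $\eta$ is non-increasing.

A score difference has the form $\ell=\ip aZ$ with $\rho\|a\|\le1$. Write $\|\ell\|_*=\|A^{-\top}a\|$. Lemma~\ref{lem:round} and the hypothesis give
\begin{equation}\label{eq:three}
|\ell|\le\|\ell\|_*\text{ on }E,\quad
\E'\ell^2\ge\gamma\|\ell\|_*^2-1,\quad
|\Cov'(\ell,g_i)|\le\sqrt D\,\tau\|\ell\|_*.
\end{equation}
For an ordered partition put $\alpha_\cP=k\sqrt D\,\tau+2\E'\|g-g_\cP\|_1$, and let $K=17L^2/(\gamma\eps)$. We claim that if $\alpha_\cP\le1/K$ and $\Var'(g_\cP)>\eps$, then splitting one block gives a partition $\cP^+$ with $\alpha_{\cP^+}\le K\alpha_\cP$.

\emph{Step 1: some score difference within a block is large.} Write $\alpha=\alpha_\cP$ and $\mu=\E'g_\cP$. Choose one object in each block and subtract its score from all scores of that block. Call the result $\tilde s$, and note that $g_\cP(\tilde s)=g_\cP(s)$. Let $\sigma=\max_i\|\tilde s_i\|_*$. By \eqref{eq:three},
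\[
\Gamma:=\E'\ip{\tilde s}{g_\cP-\mu}=\sum_i\Cov'(\tilde s_i,g_{\cP,i})\le\sigma\alpha.
\]
Applying \eqref{eq:coco} to two independent tasks gives $\Var'(g_\cP)\le L\Gamma$. Hence $\sigma\alpha>\eps/L$, and so $\sigma>2/\gamma$. For an index $i$ attaining $\sigma$,
\begin{equation}\label{eq:large}
\E'|\tilde s_i|\ge(\gamma\sigma^2-1)/\sigma\ge\gamma\sigma/2.
\end{equation}

\emph{Step 2: some subset receives almost its largest possible mass.} For a nonempty proper subset $S$ of a block, let $\delta(S)$ be the sum of $\eta$ over the first $|S|$ places of that block, minus $\sum_{i\in S}\mu_i$. Monotonicity gives $\delta(S)\ge0$. Let $\delta_*$ be the least of these numbers over all blocks.

Within a block, let $\tilde s_{(1)}\ge\tilde s_{(2)}\ge\cdots$ be the sorted scores, and let $S_t$ consist of the top $t$ objects. The vectors $\mu$ and $v_\cP$ have equal sums on the block. By summation by parts, the block contributes $\sum_t(\tilde s_{(t)}-\tilde s_{(t+1)})\delta(S_t)$ to $H_\cP(\tilde s)-\ip{\tilde s}\mu$. Each block contains a zero score, so
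\[
H_\cP(\tilde s)-\ip{\tilde s}\mu\ge\delta_*\max_i|\tilde s_i|.
\]
Take expectations and use \eqref{eq:support}, \eqref{eq:large} and $\sigma\alpha>\eps/L$:
\[
\delta_*\gamma\sigma/2\le\Gamma+L\le\sigma\alpha(1+L^2/\eps).
\]
Therefore $\delta_*\le4L^2\alpha/(\gamma\eps)$.

\emph{Step 3: splitting changes little.} Take $S$ attaining $\delta_*$, and split its block into $S$ followed by the rest. For every outcome of the noise, each object of $S$ moves weakly earlier, and each other object of the block moves weakly later. By monotonicity, the former gain probability and the latter lose it. The expected total gain is $\delta_*$, so $\E'\|g_{\cP^+}-g_\cP\|_1=2\delta_*$. Thus $\alpha_{\cP^+}\le\alpha+4\delta_*\le K\alpha$, which proves the claim.

Start from the one-block partition, for which $\alpha_\cP=K^{-k}$. At most $k-1$ splits are possible, so $\alpha_\cP\le1/K$ throughout, and we reach a partition with $\Var'(g_\cP)\le\eps$. For it,
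\[
\Var'(g)\le2\Var'(g_\cP)+2\E'\|g-g_\cP\|_1\le2\eps+1/K\le3\eps.
\]
This completes the proof. \qed
\end{proof}

\subsection*{A1: Proof of Theorem~\ref{thm:upper}}
\paragraph{Choice loss.}
The current predictor is constant on each cell. Its loss is therefore at least $\sum_C\Pr(C)\Var(g\mid C)$. The cells that are not heavy have total mass at most $3\kappa$.

On an active cell, let $f=1_E((AZ)_l-\E'(AZ)_l)$. Then $\E[f\mid C]=0$ and $\E[f^2\mid C]\le1$. The selected covariance has absolute value at least $\tau/2$, so $|\E[fg_i\mid C]|\ge\tau/4$. Expanding the square shows that \eqref{eq:update} has conditional loss at most $\Var(g\mid C)-\tau^2/16$. On an inactive heavy cell, Lemma~\ref{lem:key} gives $\Var(g\mid C)\le3\eps+2\Pr(E^c\mid C)\le5\eps$.

Clipping does not increase the loss. Estimation, rounding and the cells that are not heavy add $O(\kappa)$, which is at most $\eps\tau^2/32$ by the choice of $c$. In a round that does not stop, the active cells have mass at least $\eps$, so the loss falls by at least $\eps\tau^2/32$. The initial loss is at most $1$, so there are at most $1+32/(\eps\tau^2)$ rounds. In the last round the active cells have mass at most $3\eps$. Since $\Var(g\mid C)\le1$, the final loss is at most $9\eps$.

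Each predictor is computed from $X$ and the value of its predecessor. All conditioning events have mass at least $\kappa/(2n_0)$. Hence all resources are polynomial in $D$, $J$, $1/\kappa$ and $n_0$, as stated.

\paragraph{Ranking loss.}
Let $\eta$ be decreasing; the increasing case is symmetric. Suppose $s_i\ge s_j+1$, and let $s'$ be $s$ with these two scores exchanged. Then $g_j(s)=g_i(s')$. With the same noise, object $i$ is placed no later under $s$ than under $s'$, and strictly earlier when $|G_i-G_j|<1$. Hence $g_i(s)-g_j(s)\ge\Delta\Pr(|G_1-G_2|<1)\ge0.4\Delta$. Misordering the pair forces $\|h-g\|^2\ge0.08\Delta^2$, and Markov's inequality finishes the proof. \qed

\subsection*{A2: Proof of Theorems~\ref{thm:lower} and~\ref{thm:relu}}
\paragraph{Reduction to one index.}
We first find a Lipschitz map $\Lambda$ from $\R$ to distributions on the objects, a distribution $\mu$, and numbers $a_0,a_1$ and $\pi\in(0,1)$, such that $\Lambda(a_1)\ne\mu$ and
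\begin{equation}\label{eq:link}
(1-\pi)\Lambda(a_0)+\pi\Lambda(a_1)=\mu,\qquad
\|\Lambda(a)-\mu\|=O(e^{-a})\quad(a\to+\infty).
\end{equation}
We also turn each example $(x,Y)$ with $\|x\|\le1$, $\|w\|\le B$ and $Y\sim\Lambda(\ip wx)$ into a task and a report, without using $w$.

For Theorem~\ref{thm:lower}, assume the first alternative of Definition~\ref{def:over}. For the second, negate the score of the moving object and exchange the roles of $\eta_t$ and $\eta_v$. Let $\Lambda(a)$ be the law of the report in the configuration of Section~\ref{sec:over}. Tied objects share their total probability equally, so $\Lambda(a)$ is an injective affine function of $\phi_{t,v}(a)$. Let $\mu=\Lambda(+\infty)$. For sufficiently large $a_1\ge2$ and sufficiently negative $a_0\le-2$, the number $\eta_t$ lies strictly between $\phi_{t,v}(a_0)$ and $\phi_{t,v}(a_1)$. Together with $\Pr(G_1-G_0>a)=O(e^{-a})$, this gives \eqref{eq:link}.

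Use features $(x,0)$ for the moving object, $(0,0)$ for the objects of score zero, and $(0,\pm1)$ for the others. With $\theta=(w,2B)$, the law of the report is within $O(e^{-B})$ of $\Lambda(\ip wx)$ in total variation. For the values of $B$ below, this is negligible compared with all tolerances and inverse sample sizes.

For Theorem~\ref{thm:relu}, use $x_1=(-2x,4)/9$, $x_2=(-6x,6)/9$ and $\theta=9(w,1)$. With $a=\ip wx$,
\[
s_1-s_2=\max\{0,4-2a\}-\max\{0,6-6a\}.
\]
This equals $-2$ at $a_0=0$, equals $2$ at $a_1=1$, and vanishes for $a\ge2$. So \eqref{eq:link} holds with $\pi=1/2$ and $\mu=(1/2,1/2)$. In both theorems $\|\theta\|=O(B)$.

\paragraph{From learning to testing.}
Call the law of such an example $(x,Y)$ \emph{$(p,\zeta)$-planted} if there are a bit $b$ and an event $I$, jointly distributed with $x$, such that
\begin{itemize}
\item $\Pr(b=1)=\pi$, and $\Pr(I\mid b)\ge p$ for both values of $b$;
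\item $|\ip wx-a_b|\le\zeta$ on $I$, and $\ip wx\ge1/\zeta$ outside $I$.
\end{itemize}
Call a law \emph{null} if $Y\sim\mu$ independently of $x$.

For small $\zeta$, a hypothesis of loss at most $\eps$ on a planted law yields a bit $\hat b(x)$ with $\Pr(I,\ \hat b\ne b)=O(\eps)$. For choice loss, choose the nearer of $\Lambda(a_0)$ and $\Lambda(a_1)$ to the prediction, and apply Markov's inequality. For ranking loss, use the predicted order of the moving object and an object of score zero, or of the two objects in Theorem~\ref{thm:relu}.

Consider the test
\begin{equation}\label{eq:test}
\varphi(x,Y)=\tfrac12\,\hat b(x)\ip{\Lambda(a_1)-\mu}{e_Y-\mu}\in[-1,1].
\end{equation}
Its mean is zero under a null law, whatever $\hat b$ is. Under the planted law its mean is at least
\[
\tfrac12p\pi\|\Lambda(a_1)-\mu\|^2-O(\eps+\zeta).
\]
So there is a constant $c_1>0$ such that the planted mean is at least $c_1p$ whenever $\eps,\zeta\le c_1p$. It remains to construct planted laws that cannot be distinguished from null laws.

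\paragraph{Lower bound from LWE.}
Suppose the problem is tractable. Let $x$ have dimension $(n+2)^2$, and set $B=2^n$, $p=n^{-3/2}/5$ and $\eps=c_1p$. Run the learner up to its time bound, estimate the mean of \eqref{eq:test} on fresh samples, and accept if the estimate exceeds $c_1p/2$. This takes polynomial time and at most $n^c$ samples, for some constant $c$.

Now put $\delta=n^{-c-5}$ and take an LWE modulus $q\ge n^2\delta^{-4}$. We map each LWE sample to within $O(\delta)$ of a $(p,O(\delta))$-planted law, and each uniform sample to within $O(\delta)$ of a null law. All distances are in total variation. The distinguisher then accepts with probabilities at least $2/3-o(1)$ and at most $o(1)$, respectively, which proves part (i) of Definition~\ref{def:hard}.

\emph{Step 1: smoothing.} Given $(z,y)\in\Z_q^{n+1}$, draw $r$ uniformly from $[0,1)^n$ and $\nu$ uniformly from $[0,\delta^3]$. Put $u=(z+r)/q$ and $u_0=y/q+\nu$, reduced modulo $1$ so that $U=(u_0,u)$ lies in the cube $[-\frac12,\frac12)^{n+1}$. A uniform sample gives a law within $O(\delta)$ of uniform on the cube.

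For an LWE sample, let $t(U)=u_0-\ip{\mathbf c}{u}$. Then $u$ is uniform, and
\[
t(U)\equiv\nu+(e-\ip{\mathbf c}{r})/q\pmod1.
\]
The last term has absolute value at most $2\delta^4$, so dropping it changes the law by $O(\delta)$. We may thus assume that $t(U)=j+\nu$ with $j\in\Z$, and that $U$ has constant density on the part of the cube inside the slabs $\Sigma_j=\{j\le t\le j+\delta^3\}$.

\emph{Step 2: shifting and rescaling.} Draw independently a bit $b$ with mean $\pi$, and $\xi$ uniform on $[1,1+\delta]$. Let $e_0$ be the unit vector of the coordinate $u_0$. Output $(x,Y)$, where
\[
V=\xi(U+\delta^2b\,e_0),\qquad x=\frac{(1,V)^{\otimes2}}{n+2},\qquad Y\sim\Lambda(a_b).
\]
Then $\|x\|\le1$. Polynomial precision suffices throughout, and the constants can be built into the circuit. If $U$ is uniform, the shift changes its law by at most $\delta^2$. By \eqref{eq:link}, the output for a uniform sample is within $O(\delta)$ of a null law.

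\emph{Step 3: the planted index.} In the LWE case, let $I=\{j=0\}$ and
\[
a(t)=a_0+(a_1-a_0)\,t/\delta^2+t^2/\delta^3.
\]
Then $a(t(V))=\ip wx$ for a vector $w$ of polynomial norm, so $\|w\|\le B$ for large $n$. On $I$ we have $t(V)=\delta^2b+O(\delta^3)$, and hence $a(t(V))=a_b+O(\delta)$. Outside $I$ we have $|t(V)|\ge1/2$, and hence $a(t(V))\ge\delta^{-3}/8$.

The event $I$ is independent of $b$ and contains $\{|\ip{\mathbf c}u|\le1/4\}$. The variable $\ip{\mathbf c}u$ is symmetric and unimodal, with variance at most $n^3/12$. It lies in $[-n^{3/2},n^{3/2}]$ with probability at least $11/12$. Unimodality gives $\Pr(I)\ge\frac{11}{48}n^{-3/2}\ge p$.

\emph{Step 4: rescaling erases the bit outside $I$.} It remains to show that $(V,Y)$ is within $O(\delta)$ of $(V,Y')$, where $Y'\sim\Lambda(a(t(V)))$. On $I$ this follows from Step 3 and the Lipschitz property.

Let $\lambda$ be the law of $U$ restricted to $j\ne0$, a measure of mass at most one. On $\Sigma_j$, for $j\neq0$, define
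\[
T(U)=\frac{U+\delta^2e_0}{1+\delta^2/j},\qquad\text{so that}\qquad
t(T(U))=j+\frac{\nu}{1+\delta^2/j}.
\]
The map $T$ is injective, has Jacobian $1+O(n\delta^2)$, and moves each coordinate by at most $2\delta^2$. The point $T(U)$ stays in the cube and in $\Sigma_j$, unless $U$ is within $2\delta^2$ of the boundary of the cube or $\nu>\delta^3(1-\delta^2)$. These events have probability $O(n\delta^2)$: every coordinate of $U$ is uniform, except that $u_0=\nu$ when $\mathbf c=0$. Since $\lambda$ has constant density, its image under $T$ is within $O(n\delta^2)$ of $\lambda$.

When $b=0$, we have $V=\xi U$. When $b=1$, we have $V=\xi(1+\delta^2/j)\,T(U)$, and given $U$ the law of $\xi(1+\delta^2/j)$ is within $O(\delta)$ of that of $\xi$. Thus the two laws of $V$, restricted to $I^c$, differ by $O(\delta)$. By \eqref{eq:link}, the restricted law of $(V,Y)$ is within $O(\delta)$ of the product of its first marginal with $\mu$. The same holds for $(V,Y')$, by Step 3 and the tail bound in \eqref{eq:link}. This completes the reduction.

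\paragraph{Lower bound for statistical queries.}
Let $m$ be large, and now put $\delta=m^{-2m}$ and $R=\lceil\sqrt m\,\rceil$. The secret $W$ consists of independent uniform unit vectors $W_{l,i}\in\R^3$, for $1\le l,i\le m$. We use the fact that one coordinate of a uniform unit vector in $\R^3$ is uniform on $[-1,1]$.

\emph{Step 1: the examples.} Draw a bit $b$ with mean $\pi$. Draw $u_1,\dots,u_{m-1}$ independently and uniformly from $[-1,1)$. Determine $u_m\in[-1,1)$ and $j\in\Z$ by
\[
t:=u_1+\dots+u_m=2j+\delta^2b.
\]
Given $b$, the vector $u$ is uniform on a coset of the sum-zero subgroup of $(\R/2\Z)^m$. In particular it is exchangeable.

Draw independent uniform indices $i_1,\dots,i_m\in\{1,\dots,m\}$. Independently for each $l$, draw a unit vector $z_l\in\R^3$ uniformly subject to $\ip{W_{l,i_l}}{z_l}=u_l$. Let $V\in\R^{3m^2}$ have $z_l$ in slot $(l,i_l)$ and zeros elsewhere. Then $t=\ip WV$.

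\emph{Step 2: the planted index.} Let $\ell_r$, for $|r|\le R$, be the Lagrange basis polynomials for the nodes $2r$. Define
\begin{gather*}
P_1(t)=\sum_{|r|\le R}(t-2r)\,\ell_r(t)^2,\qquad P_2(t)=\prod_{|r|\le R}(t-2r)^2,\\
a(t)=a_0+(a_1-a_0)P_1(t)/\delta^2+P_2(t)/\delta^3.
\end{gather*}
At every node, $P_1=P_2=P_2'=0$ and $P_1'=1$. The coefficients of $P_1$ and $P_2$ are at most $m^{O(\sqrt m)}$ in absolute value. So are their values and first two derivatives on $[-m,m]$.

Let $I=\{|j|\le R\}$. On $I$, Taylor's formula gives $|a(t)-a_b|\le m^{O(\sqrt m)}\delta\le m^{-m}$. Outside $I$ we have $P_2(t)\ge1$, so $a(t)\ge\delta^{-3}/2$. Pairwise independence gives $\E[t^2\mid b]=m/3$, and hence $\Pr(I\mid b)\ge11/12$.

Take $x=((1,V)/\sqrt{1+m})^{\otimes(4R+2)}$. Then $\|x\|=1$, and $a(t)=\ip wx$ for a vector $w=w(W)$ of norm at most $m^{O(\sqrt m)}\delta^{-3}\le B:=\delta^{-4}$. Drawing $Y\sim\Lambda(a(t))$ gives an $(11/12,m^{-m})$-planted law $\mathbb P_W$. Let $\mathbb P_0$ be the null law in which the indices and the vectors $z_l$ are independent and uniform.

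\emph{Step 3: proper subsets reveal almost nothing.} We claim that for every proper subset $S$ of $\{1,\dots,m\}$, the law of $(u_S,Y)$ is within $O(m^{-m})$ of the product of the uniform law and $\mu$. By exchangeability, it suffices to take $S=\{1,\dots,m-1\}$. Then $u_S$ is uniform and independent of $b$. Except with probability $\delta^2/2$ over $u_S$, the integer $j$ is the same for both values of $b$. In that case, Step 2 and \eqref{eq:link} show that the law of $Y$, averaged over $b$, is within $O(m^{-m})$ of $\mu$. This holds both when $|j|\le R$ and when $|j|>R$.

\emph{Step 4: a fixed query is uninformative.} Let $\psi$ be a query minus its mean under $\mathbb P_0$. For two examples drawn independently with the same secret,
\[
\E_W\big(\E_{\mathbb P_W}\psi\big)^2=\E[\psi(x,Y)\,\psi(x',Y')].
\]
Condition on the first example, on the $m$ secret vectors it uses, and on the indices $i'_l$ of the second example. Let $S=\{l:i'_l=i_l\}$. This is the full set with probability $m^{-m}$.

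For $l\notin S$, the vector $W_{l,i'_l}$ is fresh, so $z'_l$ is uniform and independent of $(u',Y')$ and of the other $z'$ vectors. If $S$ is proper, Step 3 shows that $(z'_S,Y')$ is within $O(m^{-m})$ of independent uniform vectors together with an independent label of law $\mu$. Averaging over the indices, the second example given the first is within $O(m^{-m})$ of $\mathbb P_0$. Therefore
\begin{equation}\label{eq:second}
\E_W\big(\E_{\mathbb P_W}\psi\big)^2=O(m^{-m}).
\end{equation}

\emph{Step 5: conclusion.} Consider an algorithm making $Q=m^{m/4}$ queries of tolerance $1/Q$. Fix its random bits and answer every query by its mean under $\mathbb P_0$. This fixes the queries, the hypothesis and the test \eqref{eq:test}, independently of $W$.

By \eqref{eq:second} and Markov's inequality, all $Q+1$ means under $\mathbb P_W$ are within $1/(2Q)$ of their null values, except with probability $O(Q^3m^{-m})=o(1)$. When they are, the answers are valid and the test has mean $o(1)$. The loss then exceeds $\eps_0=11c_1/12$. Averaging over the random bits, some $W$ makes the algorithm succeed with probability $o(1)$.

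The dimension $d=(1+3m^2)^{4R+2}+1$ satisfies $\log d=\Theta(\sqrt m\log m)$. So both $\log Q$ and $\log B$ are $\Theta(\log^2d/\log\log d)$. Other dimensions follow by padding with zeros. This proves part (ii) of Definition~\ref{def:hard}. \qed

\subsection*{A3: Proof of Proposition~\ref{prop:over} and Theorem~\ref{thm:dich}}
\paragraph{Overshooting criteria.}
(a) Suppose $\eta_t$ lies strictly between two later entries. Moving $t$ to the end of its run of equal entries, we may assume $\eta_{t+1}\ne\eta_t$. Choose $v>t$ with $\eta_v$ on the opposite side of $\eta_t$ from $\eta_{t+1}$. The stagewise form of the Plackett-Luce model gives
\[
\frac{\Pr(N_a\ge2)}{\Pr(N_a=1)}=(v-t-1)e^{-a}\longrightarrow0\qquad(a\to+\infty).
\]
So $\phi_{t,v}(a)-\eta_t$ eventually has the sign of $\eta_{t+1}-\eta_t$, which is the sign of $\eta_t-\eta_v$.

(b) For $t\le j<v$, an object of score $-a$ takes place $j$ with probability $e^{-a}/(v-j)+O(e^{-2a})$. Hence
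\[
\phi_{t,v}(-a)-\eta_v=e^{-a}\sum_{j=t}^{v-1}\frac{\eta_j-\eta_v}{v-j}+O(e^{-2a}),
\]
and the second alternative of Definition~\ref{def:over} holds.

(c) Take $v=t+2$, and let $\bar\Phi$ be the Gaussian upper tail. The event $N_a=2$ implies $(G_1+G_2)/2-G_0>a$. Thus $\Pr(N_a=2)\le\bar\Phi(a/\sqrt{3/2})$, whereas $\Pr(N_a\ge1)\ge\bar\Phi(a/\sqrt2)$. The ratio tends to zero, so $\phi_{t,v}(a)-\eta_t$ eventually has the sign of $\eta_{t+1}-\eta_t$. By symmetry, $\phi_{t,v}(-a)-\eta_v$ eventually has the sign of $\eta_{t+1}-\eta_v$. These signs agree and $\eta_t\ne\eta_v$, so one of the two alternatives holds.

\paragraph{Dichotomy.}
Tractability is Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower}, hardness follows once we verify overshooting. A non-monotone vector with distinct entries has three consecutive entries $(x,y,z)$ in which $y$ is above both others or below both. Criterion (c) gives part (1).

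For part (2), if $x$ lies between $y$ and $z$, criterion (a) applies. Otherwise $z$ lies between $x$ and $y$. Criterion (b) then reads $(x-z)(x+2y-3z)<0$, that is, $|x-z|<2|y-z|$. This condition is open. It can be met within any given ordering, since the relative sizes of the gaps between sorted entries are free.

Finally, if (a) fails, each entry is the largest or the smallest among itself and the later entries. Exactly $2^{k-1}$ orderings have this property, and all $k!$ orderings have the same volume in the simplex. \qed

\end{document}
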